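# The Number of Pivots Needed in an Outcome Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a $p$-dimensional linear image of a compact polyhedron $Z$ given by $n$ nonnegative variables and $n-d$ independent equations, and put $k=d-p$. Benson and Sun showed how to pivot from an extreme point of $Y$ to any of its neighbors. This article determines how many such pivots can be unavoidable when a linear function is minimized and no pivot may increase it. For fixed $2\le p\le d$, the worst case is $\Theta(n^s)$, where $s=\min\{k+1,\lfloor d/2\rfloor\}$. By contrast, $O(n)$ edge steps always suffice in $Z$. The lower bound holds for every pivot rule, also when $Z$ is nondegenerate. The exponent that follows from known planar shadows is $\lfloor k/2\rfloor+1$. When $p\le3$ or $k\le1$, the order $n^s$ persists even if pivots may increase the objective. In particular, eliminating one variable from a four-dimensional polytope can produce a diameter quadratic in its number of facets.

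**Key words:** Outcome polyhedron; Pivoting; Monotone diameter; Projection; Fourier–Motzkin elimination; Lower bounds

## 1. Introduction

Suppose that a function to be minimized over a compact polyhedron $Z\subseteq\Re^n$ depends on $z$ only through $Dz$, where $D$ is a $p\times n$ matrix. One may then work in the outcome polyhedron

$$Y=D[Z]=\{Dz\mid z\in Z\}.$$

Building on work of Dauer and Liu [5], Benson and Sun [3] gave procedures that find a first extreme point of $Y$ and list the neighbors of any extreme point. These procedures make a simplex method in $Y$ possible. Their motivation is that $Y$ often has a smaller dimension and fewer faces than $Z$.

However efficient the single pivot becomes, such a method is limited by the lengths of paths in $Y$. We determine this limit. Let $Z$ be given in standard form by $n-d$ independent equations, let $\dim Y=p\ge2$, and put

$$k=d-p,\qquad s=\min\{k+1,\lfloor d/2\rfloor\}.\tag{1}$$

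All asymptotic statements are for fixed $d$ and $p$ as $n\to\infty$.

Three results are proved. The main one is the construction of an outcome polyhedron with a linear objective for which, at each of $\Omega(n^s)$ consecutive extreme points, exactly one edge improves the objective and all others worsen it. No choice is left to the pivot rule. The second is a matching upper bound of $O(n^s)$ on the shortest path to an optimum along which the objective does not increase. The third shows that, for $p\le3$ or $k\le1$, the order $n^s$ can be unavoidable even along arbitrary edge paths.

Section 2 fixes notation and compares these bounds with earlier work. Section 3 proves the upper bound, and Section 4 gives the main construction. Section 5 treats arbitrary paths. Section 6 works through a small instance.

## 2. Motivation

Let $\mathcal O(n,d,p)$ be the class of all $p$-dimensional sets $Y=D[Z]\subseteq\Re^p$, where

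$$Z=\{z\in\Re^n\mid Az=b,\ z\ge0\}$$

is nonempty and compact and $A$ has rank $n-d$. We call extreme points *vertices* and compact polyhedra *polytopes*. A vertex of a $p$-dimensional polyhedron is *simple* if it lies on exactly $p$ facets. The length of a path is its number of edges.

A path is *monotone* for a linear function $f$ if $f$ never increases along it. Let $h(Y)$ be the least integer such that, for every linear $f$, every vertex has a monotone path of length at most $h(Y)$ to a minimizer of $f$. Let $\delta(Y)$ be the diameter of the graph of $Y$, so that $\delta(Y)\le h(Y)$. Write $H(n,d,p)$ and $\Delta(n,d,p)$ for the maxima of $h$ and $\delta$ over $\mathcal O(n,d,p)$.

A path $y^0,\dots,y^K$ is *forced* for $f$ if $y^K$ is the unique minimizer of $f$ and, for each $i<K$,

$$f(y^{i+1})<f(y^i)<f(y)\quad\text{for every neighbor }y\ne y^{i+1}\text{ of }y^i.$$

Such a path gives $h(Y)\ge K$.

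It is convenient to use inequalities. A polyhedron $P\subseteq\Re^p$ has *type* $(n,k)$ if

$$P=\{y\mid By+Cw\le\bar b\text{ for some }w\in\Re^k\}\tag{2}$$

for a system of at most $n$ inequalities.

**REMARK 2.1.** Every $Y\in\mathcal O(n,d,p)$ has type $(n,k)$, because $y=Dz$ can be completed to affine coordinates $(y,w)$ on $\{z\mid Az=b\}$.

Conversely, a $p$-polytope of type $(n,k')$ with $k'\le k$ belongs to $\mathcal O(n',p+k,p)$ for every $n'\ge n+k+2$. To see this, add $k-k'$ unused variables, and confine $w$ to a simplex large enough to retain a preimage of every vertex. Pad the system with copies of $0\le1$, and let $z$ be the vector of slacks. The slack map is injective, since the solution set is bounded. One slack is identically $1$, so $y$ is a linear function of $z$.

**EXAMPLE 2.1. Planar Shadows.** Planar images of polytopes can have exponentially many vertices [14]. Amenta and Ziegler [1] showed that, for fixed $e$, the largest planar image of an $e$-polytope with $n$ facets has $\Theta(n^{\lfloor e/2\rfloor})$ vertices. We use the following explicit form of the lower bound [2, Theorem 1.3].

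> For every even $e\ge2$ and every positive multiple $\nu$ of $4$, there is a polygon of type $(e\nu/2,\,e-2)$ with $\nu^{e/2}$ vertices.

This settles the case $p=2$. Multiplying the polygon by a cube gives, for all $p$,

$$H(n,d,p)\ge\Delta(n,d,p)=\Omega\big(n^{\lfloor k/2\rfloor+1}\big).\tag{3}$$

To our knowledge, (3) is the best lower bound that follows from earlier work. It spends two eliminated variables on each additional factor of $n$. The construction below spends one eliminated variable and one outcome coordinate, and Section 3 shows that the resulting exponent cannot be improved.

| $(d,p)$ | Exponent in (3) | Exact exponent of $H$ |
|---|---|---|
| $(4,3)$ | 1 | 2 |
| $(6,4)$ | 2 | 3 |
| $(2j,\,j+1)$ | $\lceil j/2\rceil$ | $j$ |

In particular, for $p\le\lceil d/2\rceil+1$, a forced path in $Y$ can have the same order of length as the largest possible number of vertices of $Z$.

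Several other results are related. Bach et al. [2] use planar shadows to force a long path in $Z$ under every pivot rule, but their objective is nonlinear. Black [4] turns a long shadow path into the only monotone path of a Minkowski sum, with size measured by lattice coordinates rather than by inequalities. Deza and Pournin [6] show that Minkowski addition of a polygon can multiply the diameter by the number of its vertices. Their other summand, however, already has at least as many facets, in order of magnitude, as the resulting diameter. In the opposite direction, Kaibel and Kukharenko [7] construct extensions of small diameter.

## 3. Finding a short monotone path in $Y$

The arguments of this section are adaptations of known ones. They are included to show that the lower bound is sharp. Call a system of inequalities *nondegenerate* if any of its hyperplanes that have a common point have linearly independent normals. A generic right-hand side makes a system nondegenerate. The first lemma is a standard normal fan argument; compare [6, Theorem 3.1].

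**LEMMA 3.1.** *Let $P$ be a $p$-polytope given by (2), where the system has a bounded solution set. Replace $\bar b$ by a generic vector $b'\ge\bar b$ sufficiently close to $\bar b$. Then the resulting polytope $P'$ satisfies $h(P')\ge h(P)$.*

*Proof.* For $b'$ near $\bar b$, every basis feasible for $b'$ is feasible for $\bar b$. Given a vertex $v'$ of $P'$, choose a vertex of the perturbed system above it. Let $\phi(v')\in P$ be the projection of the solution of the same basis for $\bar b$.

If a linear function of $y$ is minimized over $P'$ at $v'$, then this basis is dual feasible, by nondegeneracy. The function is therefore minimized over $P$ at $\phi(v')$. Thus the normal cone of $v'$ lies in that of $\phi(v')$. It follows that $\phi$ maps the vertices of $P'$ onto the vertices of $P$, and minimizers to minimizers.

Let $v_1',v_2'$ be adjacent, with distinct images. The normal cones of the images both contain the common wall of the cones of $v_1'$ and $v_2'$. Hence the images are adjacent, and $\phi(v_2')-\phi(v_1')$ is a positive multiple of $v_2'-v_1'$. So $\phi$ turns each monotone path into a monotone path of no greater length. □

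Larman [12] proved that the diameter is linear in the number of facets in fixed dimension. We need the monotone analogue. The proof uses the deletion of untouched inequalities and the elimination of inactive facets, ideas due to Kalai and to Kalai and Kleitman [8–10].

**LEMMA 3.2.** *A $p$-polytope $P$ with $N$ facets satisfies $h(P)\le8^{p-1}N$.*

*Proof.* By Lemma 3.1, we may assume that the system defining $P$ is nondegenerate. A small perturbation of $f$ preserves all strict comparisons between vertices. So we may also assume that $f$ is nonconstant on every line that is an intersection of hyperplanes of the system. Both assumptions survive the deletion of inequalities and the restriction to a facet.

We allow unbounded polyhedra, and call a vertex *final* if it is optimal or lies on an unbounded edge along which $f$ decreases. We show by induction on $p$ that, with at most $N$ inequalities, each vertex has a decreasing path of length at most $8^{p-1}N$ to a final vertex. This is clear for $p=1$. Let $p\ge2$ and $\gamma=8^{p-2}$.

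Let $v$ be a vertex of a facet $\Phi$, and let $r\ge1$ be an integer. At least one of the following holds.

(a) A decreasing path in $\Phi$ of length at most $\gamma r$ leads from $v$ to a final vertex of $\Phi$.

(b) The decreasing paths in $\Phi$ from $v$ of length at most $\gamma r+1$ together meet more than $r$ other facets.

Indeed, if (b) fails, delete all inequalities that these paths do not meet, and apply the induction hypothesis to the relaxation of $\Phi$. At a vertex reached in at most $\gamma r$ steps, $\Phi$ and its relaxation have the same decreasing edges, since the inequalities tight at their endpoints were kept. This gives (a).

We build the path in rounds. A round starts at a nonfinal vertex, with any facet $\Phi_0$ containing it and $S_0=\{\Phi_0\}$. For $i=0,1,\dots$, consider $\Phi_i$, the current vertex, and $r=2^i$. If (a) fails, let $S_{i+1}$ be the set of facets in (b). Choose $\Phi_{i+1}\in S_{i+1}$ on which the infimum of $f$ is smallest, and move to it.

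Eventually (a) holds, say for $i=j$. Move to a final vertex of $\Phi_j$. If it is not final for the whole polyhedron, then it minimizes $f$ on $\Phi_j$, and we take one more decreasing step. After this step no facet in $S_j$ can be met again.

The round uses at most

$$\sum_{i=0}^j(\gamma2^i+1)\le4\gamma2^j\le8\gamma|S_j|$$

steps. The last sets $S_j$ of different rounds are disjoint, so the total is at most $8\gamma N$. □

**THEOREM 3.1.** *Fix $2\le p\le d$. If $Y=D[Z]\in\mathcal O(n,d,p)$, then $h(Z)=O(n)$ and $h(Y)=O(n^s)$.*

*Proof.* The first bound follows from Lemma 3.2. For the second, it suffices to show that $Y$ has $O(n^s)$ facets.

Write $Y$ in the form (2). By Farkas' lemma, $Y$ is defined by the inequalities $\lambda^TBy\le\lambda^T\bar b$, where $\lambda$ ranges over the extreme rays of $\{\lambda\ge0\mid\lambda^TC=0\}$. Each ray is determined by its support, which has at most $k+1$ elements. So there are $O(n^{k+1})$ facets. Moreover, distinct facets of $Y$ have distinct faces of $Z$ as preimages, and $Z$ has $O(n^{\lfloor d/2\rfloor})$ faces by the upper bound theorem [13]. □

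## 4. Forcing a long path among the extreme points of $Y$

As in the examples of Klee and Minty [11], a long path will be traversed repeatedly in one dimension higher. The difficulty is to remove every shortcut between consecutive traversals while adding only a bounded number of inequalities per traversal. In our construction, a single inequality places the images of all the shortcuts for one traversal in the relative interior of a facet of $Y$, where they are not edges.

A *bowl* in $\Re^p$, $p\ge2$, is a polyhedron

$$E=\{(x,r)\mid x\in\Omega,\ r\ge F(x)\},$$

where $\Omega\subseteq\Re^{p-1}$ is a full-dimensional polytope and $F$ is convex and piecewise linear. The projections to $\Omega$ of the vertices, bounded edges and bounded facets of $E$ are its *nodes*, *arcs* and *cells*. A node is *inner* if it lies in the interior of $\Omega$, a *corner* if it is a vertex of $\Omega$, and *simple* if the corresponding vertex of $E$ is simple.

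A *run* is a path $v_0,\dots,v_l$ of inner nodes, $l\ge1$, together with a function $g=\lambda-F$, with $\lambda$ affine, such that for all $i<l$,

$$g(v_i)>0>g(v_l),\tag{4}$$

$$g(v_{i+1})<g(v_i)<g(v)\quad\text{for every neighbor }v\ne v_{i+1}\text{ of }v_i.\tag{5}$$

A *circuit* based at a node $a$ consists of:

* a sequence of runs leading from $a$ back to $a$, each starting where the previous one ends;
* a path $a=w_0,\dots,w_\ell$ of simple nodes that ends at a corner, called the *exit*;
* a simple neighbor $a'$ of $a$ that is not on the exit.

The length of the circuit is the total length of its runs. Different runs may use different functions $g$.

Finally, let $y^0,\dots,y^K$ be a forced path with $K\ge2$ and $y^K$ simple. A *return* for it is a path from $y^{K-1}$ to $y^0$ that avoids $y^K$ and whose vertices, except possibly $y^0$, are simple.

**LEMMA 4.1.** *Let $vv'$ be an arc of a bowl. There is a function $G$, with $G-F$ affine, such that $v'$ is the unique minimizer of $G$ on $\Omega$ and $G(v)<G(v'')$ for every neighbor $v''\ne v'$ of $v$.*

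*Suppose also that $g=\lambda-F$, with $\lambda$ affine, and $g(v)>0>g(v')$. Then $G$ may be chosen so that, in addition, the zero $x^*$ of $g$ on $vv'$ is the unique minimizer of $G$ on $\{x\in\Omega\mid g(x)=0\}$.*

*Proof.* Subtract from $F$ an affine function whose graph supports $E$ exactly along the edge over $vv'$. The difference is nonnegative and vanishes exactly on $vv'$. Add a small multiple of a linear function that decreases from $v$ to $v'$. There are finitely many nodes, so the first assertion follows.

The zero set of $g$ is a finite union of polytopes, each contained in a cell. Among their vertices, only $x^*$ lies on $vv'$. So the second assertion also holds if the multiple is small enough. □

The next theorem is the central step. It replaces a sequence of objectives by a single linear objective.

**THEOREM 4.1.** *Let $E\subseteq\Re^p$ be a bowl of type $(n,k)$ with a circuit of length $L$ that has $q$ runs and an exit of length $\ell$. For every integer $J\ge1$, there is a $(p+1)$-polytope of type $(n+2qJ+3,\,k+1)$ that has a forced path of length at least $JL$ with a return of length $2\ell+3$.*

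*Proof.* The coordinates will be $(x,t,u)\in\Re^{p-1}\times\Re\times\Re$, and the objective will be $t$.

*Step 1. Auxiliary functions.* Go around the circuit $J$ times. This gives runs $R_1,\dots,R_N$, where $N=qJ$, with functions $g_1,\dots,g_N$. Apply Lemma 4.1 to the last arc of $R_j$ and to $g_j$, obtaining $G_j$ and $x_j^*$. Apply it to the arc $aa'$, obtaining $G_{N+1}$. For $j\le N$, put

$$G_j^+=G_j+Mg_j,\qquad G_j^-=G_j-\varepsilon g_j.$$

Choose $M>1$ so large that (5) holds for each $R_j$ with $G_j^+$ in place of $g_j$. Since $G_j$ decreases along the last arc of $R_j$, we may choose $\varepsilon>0$ so small that

$$G_j^-(v)>G_j(x_j^*)\quad\text{for the penultimate node }v\text{ of }R_j.\tag{6}$$

Let $\overline G_j=\max\{G_j,G_j^+\}$ and $\underline G_j=\min\{G_j,G_j^-\}$. Add constants to the $G_j$, and choose a number $t_0$, so that throughout $\Omega$,

$$t_0>\overline G_1,\qquad \underline G_j>\overline G_{j+1}\quad(1\le j<N),\qquad \underline G_N>G_{N+1}.\tag{7}$$

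*Step 2. A convex function of $(x,t)$.* Put $\theta=1+M/\varepsilon$ and

$$\alpha_0=1,\qquad\beta_j=\frac{\alpha_{j-1}}{M-1},\qquad\alpha_j=\alpha_{j-1}+\theta\beta_j.$$

On $\Omega\times\Re$, define

$$U(x,t)=F(x)-t+\sum_{j=1}^N\beta_j\max\big\{0,\ G_j^+(x)-t,\ \theta(G_j(x)-t)\big\}.$$

In the $j$th maximum, the third entry minus the second equals $(M/\varepsilon)(G_j^-(x)-t)$. Hence the first entry is largest when $t\ge\overline G_j(x)$, and the third is largest when $t\le\underline G_j(x)$. The second is largest on the *lens*

$$\Lambda_j=\{(x,t)\mid G_j^-(x)\le t\le G_j^+(x)\}.$$

Define the *layers*

$$S_j=\{(x,t)\mid\overline G_{j+1}(x)\le t\le\underline G_j(x)\},\qquad0\le j\le N,$$

omitting the upper bound for $j=0$ and the lower bound for $j=N$. The lenses and layers cover $\Omega\times\Re$. Put

$$\sigma_j=F-t+\sum_{i=1}^j\theta\beta_i(G_i-t),\qquad\pi_j=\sigma_{j-1}+\beta_j(G_j^+-t).$$

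Everywhere $U\ge\sigma_j$ and $U\ge\pi_j$. By (7), $U=\sigma_j$ on $S_j$ and $U=\pi_j$ on $\Lambda_j$. Therefore

$$U=\max\{\sigma_0,\pi_1,\sigma_1,\dots,\pi_N,\sigma_N\}.\tag{8}$$

Each $\sigma_j$ has the form $\alpha_j(F(x)-t)+\gamma_j(x)$ with $\gamma_j$ affine. The coefficient of $F$ in $\pi_j$ is $\alpha_{j-1}+\beta_j(1-M)=0$, so $\pi_j$ is affine. Thus $U$ is convex and piecewise linear. Let

$$W=\{(x,t,u)\mid x\in\Omega,\ u\ge U(x,t)\}.$$

*Step 3. The edges of $W$.* Each lens is a full-dimensional polytope, because $G_j^+$ is concave, $G_j^-$ is convex, and $g_j$ is positive somewhere. For each cell $\Gamma$, the set $S_j\cap(\Gamma\times\Re)$ is a full-dimensional polyhedron.

On these sets $U$ agrees with pairwise distinct affine functions. Indeed, the coefficients of $t$ strictly decrease along the list in (8), and within one layer distinct cells carry distinct affine pieces of $F$. These sets are therefore exactly the projections to $(x,t)$-space of the facets of $W$ that are not parallel to the $u$-axis. We identify vertices and edges on the graph of $U$ with their projections.

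An edge of $W$ with an endpoint over the interior of $\Omega$ lies on at least two such facets. The lenses are pairwise disjoint by (7), so it is an edge of some $S_j\cap(\Gamma\times\Re)$. The floor of this polyhedron is affine on each of the two parts of $\Gamma$ given by the sign of $g_{j+1}$. The same holds for its ceiling and $g_j$. So the edge is of one of three kinds:

(i) the part of a line $\{v\}\times\Re$ that lies in one layer, where $v$ is a node;

(ii) the graph of $G_j^+$ or of $G_j^-$ over the part of an arc where $g_j\ge0$, or the graph of $G_j$ over the part of an arc where $g_j\le0$;

(iii) a segment contained in $\{(x,G_j(x))\mid g_j(x)=0\}$.

Conversely, every set of kind (i) or (ii) with more than one point is an edge of $W$. It is a side of the two-dimensional face formed by the part of a layer over an arc.

*Step 4. The forced path.* Say that an edge *rises* or *falls* from a vertex according as $t$ strictly increases or strictly decreases along it. Let $R_j$ be $v_0,\dots,v_l$, and consider the points

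$$(v_0,G_j^+(v_0)),\ \dots,\ (v_{l-1},G_j^+(v_{l-1})),\ (x_j^*,G_j(x_j^*)),\ (v_l,G_j(v_l)).\tag{9}$$

We check that exactly one edge falls from each of them and that all others rise.

At $(v_i,G_j^+(v_i))$ with $i<l$, we have $g_j(v_i)>0$. The points directly below lie in no layer, so the only edge of kind (i) rises. The other edges are graphs of $G_j^+$. By the choice of $M$, they all rise except the one toward $v_{i+1}$, which falls to the next point of (9).

At $(x_j^*,G_j(x_j^*))$ there is no edge of kind (i), since $x_j^*$ is not a node. Edges of kind (iii) rise by Lemma 4.1. There are three edges of kind (ii). The graphs of $G_j^+$ and $G_j^-$ toward $v_{l-1}$ rise, by the choice of $M$ and by (6). The graph of $G_j$ toward $v_l$ falls.

At $(v_l,G_j(v_l))$, we have $g_j(v_l)<0$. The edges of kind (ii) are graphs of $G_j$, and they rise because $v_l$ is its unique minimizer. Of the two edges of kind (i), one rises and one falls. If $j<N$, the falling edge ends at $(v_l,G_{j+1}^+(v_l))$, because $R_{j+1}$ starts at $v_l$ and $g_{j+1}(v_l)>0$. This is the first point of (9) for $R_{j+1}$. If $j=N$, the falling edge is a ray over $a$.

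The sequences (9) thus join into one path, of length at least $JL$. Call its first vertex $y^0$.

*Step 5. Making the polyhedron compact.* Since $G_{N+1}-F$ is affine, there is an affine function $\mu$ with

$$\sigma_N(x,t)=\mu(x)+\alpha_N(G_{N+1}(x)-t).\tag{10}$$

Let $Y=W\cap\{t\le t_0,\ u\le\mu(x)\}$. The function $U$ is strictly decreasing in $t$. So (7) and (10) show that $U(x,t)\le\mu(x)$ exactly when $t\ge G_{N+1}(x)$. Hence $Y$ is a $(p+1)$-polytope. By (8), it is the projection along $r$ of the set defined by

$$(x,r)\in E,\qquad t\le t_0,\qquad u\le\mu(x),$$

$$u\ge\alpha_j(r-t)+\gamma_j(x)\quad(0\le j\le N),\qquad u\ge\pi_j(x,t)\quad(1\le j\le N).$$

It therefore has type $(n+2N+3,k+1)$.

The vertices in (9) satisfy the two new inequalities strictly, so their edge directions are unchanged. The new facets are

$$\{u=\mu(x),\ G_{N+1}(x)\le t\le t_0\}\quad\text{and}\quad\{t=t_0,\ F(x)-t_0\le u\le\mu(x)\},$$

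with $x\in\Omega$ in both. Each is an affine copy of $E$, truncated above all its vertices. A node $v$ gives a vertex in each of them, namely

$$\check v=(v,G_{N+1}(v),\mu(v))\quad\text{and}\quad\hat v=(v,t_0,F(v)-t_0).$$

Near $\check v$ we have $U=\sigma_N$, and near $\hat v$ we have $U=\sigma_0$. In both places, $Y$ is locally an affine copy of $E\times[0,\infty)$. So these vertices are simple when $v$ is simple, and each has exactly one edge leaving its new facet, of kind (i).

The falling ray over $a$ now ends at $\check a$. By the choice of $G_{N+1}$, the edge from $\check a$ to $\check a'$ falls, all other edges at $\check a$ rise, and $\check a'$ is the unique minimizer of $t$ on $Y$. Appending $\check a$ and $\check a'$ gives a forced path whose last vertex is simple.

*Step 6. The return.* Let $w^*=(w_\ell,t_0,\mu(w_\ell))$. Near $w^*$, the polytope $Y$ is an affine copy of $\Omega\times[0,\infty)^2$. The corner $w_\ell$ is a simple node, hence a simple vertex of $\Omega$, so $w^*$ is simple. The path

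$$\check w_0,\dots,\check w_\ell,\ w^*,\ \hat w_\ell,\dots,\hat w_0,\ y^0$$

avoids $\check a'$, and is a return of length $2\ell+3$. □

To repeat the construction, we must turn its output into a bowl without eliminating another variable. Projective passages between bounded and unbounded polyhedra are a classical tool in diameter questions; see, for instance, [15].

**LEMMA 4.2.** *Let $P$ be a $p$-polytope of type $(n,k)$ on which a linear function $f$ has the unique minimizer $c$. A projective map takes $P\setminus\{c\}$ onto a bowl of type $(n+1,k)$. The node $v$ corresponding to a vertex $y\ne c$ satisfies $F(v)=1/(f(y)-f(c))$. It is a corner if $y$ is adjacent to $c$, and it is inner if no facet contains both $y$ and $c$.*

*Proof.* Choose affine coordinates $y=(\xi,\eta)$ with $c=0$ and $\eta=f(y)-f(c)$, and write $P$ in the form (2). Apply the map $(\xi,\eta)\mapsto(\xi/\eta,1/\eta)$. The image is

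$$E=\{(x,r)\mid r>0,\ (x,1)\in rP\}.$$

It is the projection of the system $B(x,1)+Cw\le r\bar b$, $r\ge0$, since a solution with $r=0$ would make $(x,1)$ a recession direction of $P$. Because $0\in P$, the set $E$ is closed under increasing $r$. Its projection $\Omega$ is a vertex figure of $P$ at $c$, so $E$ is a bowl.

The map preserves faces. It takes the facets and edges through $c$ to exactly those facets and edges of $E$ that are parallel to the $r$-axis. The remaining assertions follow. □

**THEOREM 4.2.** *Let $Y$ be a $p$-polytope of type $(n,k)$ that has a forced path of length $K$ with a return of length $\rho\ge2$. Then some bowl in $\Re^p$ of type $(n+p+1,k)$ has a circuit of length at least $K$, with $\rho+1$ runs and an exit of length at most $p$.*

*Proof.* Call the facets and vertices of $Y$ *old*. We cut off the minimizer of $f$ a total of $p$ times, beginning with $y^K$.

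At each stage the minimizer is simple. Choose an old facet containing it. Cut by the hyperplane through $p$ points close to the minimizer, one on each of its edges. Take the point on the edge leaving the chosen facet much closer than the others. The new vertices are simple and pairwise adjacent. The closest point is the new unique minimizer, and it lies on one old facet fewer.

After $p$ cuts, the minimizer $c$ lies on no old facet. Every old vertex except $y^K$ survives, keeps its edge directions, and lies only on old facets. Each cut lengthens the path from $y^{K-1}$ to the current minimizer by at most one. So a path of length at most $p+1$ leads from $y^{K-1}$ to $c$ through new simple vertices.

Apply Lemma 4.2. The surviving old vertices become inner nodes. Let $a$ be the node of $y^{K-1}$. Deleting $c$ from the path just found gives an exit of length at most $p$. Let $a'$ be the node of the second vertex of the return. It is simple, and it is not on the exit because it is old.

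The nodes of $y^0,\dots,y^{K-1}$ form a run with $g=\tau-F$, where the constant $\tau$ lies strictly between the values of $F$ at the last two of these nodes. Indeed, $g$ is an increasing function of $f$. Also, the cuts do not change the neighbors of $y^0,\dots,y^{K-2}$, since none of these vertices is adjacent to $y^K$. This gives (4) and (5).

It remains to show that each arc $vv'$ of the return is a run by itself. The node $v$ is simple and inner. So the directions $e_1,\dots,e_p$ of the edges of $E$ at $(v,F(v))$ form a basis, and the direction $(0,1)$ of the $r$-axis is a combination of them with all coefficients positive. Let $e_1$ point toward $v'$.

Take a linear functional with value $-1$ at $e_1$ and sufficiently small positive values at $e_2,\dots,e_p$. It is negative at $(0,1)$. After positive scaling and the addition of a constant, it has the form $\lambda(x)-r$, and is positive at $(v,F(v))$ and negative at $(v',F(v'))$. Then $g=\lambda-F$ satisfies (4) and (5).

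The $\rho$ arcs of the return, followed by the long run, give a circuit of length $\rho+K-1\ge K$. □

We can now prove the main result.

**THEOREM 4.3.** *Fix $2\le p\le d$, and let $s$ be given by (1). Then*

$$H(n,d,p)=\Theta(n^s).$$

*More precisely, the following hold for all sufficiently large $n$.*

*(a) Some $Y\in\mathcal O(n,d,p)$ has a forced path of length $\Omega(n^s)$.*

*(b) Some $Y=D[Z]\in\mathcal O(n,d,p)$, with every basic feasible solution of $Z$ nondegenerate, has $h(Y)=\Omega(n^s)$.*

*Proof.* The upper bound is Theorem 3.1. Let $j=\min\{p-2,k\}$, and let $e$ be the largest even integer with $e-2+j\le k$. If $k\le p-2$, then $e/2+j=k+1=s$. Otherwise $e/2+j=\lfloor d/2\rfloor=s$.

Let $J$ be a large integer. Example 2.1 gives a polygon of type $(O(J),e-2)$ with $V\ge J^{e/2}+4$ vertices. If $j=0$, take a generic $f$. The longer of the two boundary paths from the maximizer to the minimizer, with its first edge removed, is forced and has length $\Omega(J^s)$.

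If $j\ge1$, apply Lemma 4.2 to the polygon. The resulting bowl has nodes $x_1<\dots<x_{V-1}$, all simple. The path $x_2,\dots,x_{V-2}$ is a run with $g(x)=\kappa(\xi-x)-F(x)$, where $x_{V-3}<\xi<x_{V-2}$ and $\kappa$ is large. Symmetrically, its reversal is a run. Together with $a=x_2$, $a'=x_3$ and the exit $x_2,x_1$, they form a circuit of length $2(V-4)\ge J^{e/2}$.

Apply Theorem 4.1 a total of $j$ times, using Theorem 4.2 between consecutive applications. The numbers of runs and the lengths of exits and returns remain bounded in terms of $p$. So each application adds $O(J)$ inequalities and multiplies the length by at least $J$. The result is a $(j+2)$-polytope of type $(O(J),e-2+j)$ with a forced path of length at least $J^{e/2+j}=J^s$.

In either case, if $j+2<p$, take the product with $[0,1]^{p-j-2}$ and add the new coordinates to $f$. The copy of the path on which these coordinates vanish is forced. Taking $J$ proportional to $n$ and using Remark 2.1 proves (a). For (b), apply Lemma 3.1 to the bounded system in Remark 2.1 before padding it and passing to slacks. □

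**REMARK 4.1.** The path in (a) can be made to start at the vertex found by the initialization procedure of [3, Section 3]. That procedure first minimizes $y_1$, so it suffices to choose linear coordinates in which $y^0$ is the unique minimizer of $y_1$.

We may simultaneously arrange that $f=y_1+\dots+y_p$. On $Y$,

$$\sum_{i=1}^p\log(\kappa+y_i)=p\log\kappa+f(y)/\kappa+O(\kappa^{-2})\qquad(\kappa\to\infty).$$

After translating $Y$ by $(\kappa,\dots,\kappa)$ with $\kappa$ large, all strict comparisons of $f$ between vertices therefore hold for $\prod_i y_i$ as well. Thus the lower bound also applies to descent by pivoting for the linear multiplicative program of [3, Example 2.2].

## 5. Pivoting without monotonicity

Methods of global optimization may accept pivots that worsen the objective. The next result applies to them too. As in [6], large facets serve as obstacles that a path must go around.

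**THEOREM 5.1.** *Fix $3\le p\le d$, and let $k=d-p$. Then $\Delta(n,d,p)=\Omega(n^{\lceil k/2\rceil+1})$.*

*Proof.* For even $k$ this is (3), so let $k$ be odd. Taking a product with a cube does not decrease the diameter, so we may assume $p=3$.

By Example 2.1, there is a polygon $P$ of type $(O(J),k-1)$ with at least $4\nu$ edges, where $\nu=J^{(k+1)/2}+2$. Mark four vertices that split its boundary into paths of at least $\nu$ edges each. Choose affine coordinates in which the diagonals of the marked quadrilateral lie on the axes and $P\subseteq(-1,1)^2$. Let $\eta>0$ be smaller than the absolute value of every nonzero coordinate of a vertex of $P$.

Put $M=2/\eta$ and $t_i=M^{2i}$ for $0\le i\le8J$. Let $\varphi$ be the concave piecewise linear function that interpolates $\sqrt t$ at the $t_i$, and set

$$Y_0=\{(x,t)\mid t_0\le t\le t_{8J},\ x\in\varphi(t)P\}.$$

The last condition means that $x\in rP$ for some $0\le r\le\varphi(t)$. Hence $Y_0$ has type $(O(J),k)$. Its facets are a bottom, a top, and one trapezoid for each edge of $P$ and each interval $[t_i,t_{i+1}]$.

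For odd $i$, let $\psi_i$ be the affine function that agrees with $\varphi$ at $t_{i-1}$ and $t_{i+1}$. Then $\psi_i\ge\varphi$ outside $(t_{i-1},t_{i+1})$, and

$$\psi_i(t_i)=\frac{2M^{2i}}{M^{i-1}+M^{i+1}}<\eta\,\varphi(t_i).\tag{11}$$

Obtain $Y$ from $Y_0$ by adding the $4J$ cuts $\xi_i(x)\le\psi_i(t)$, where $\xi_i(x)=x_1,-x_1,x_2,-x_2$ for $i\equiv1,3,5,7\pmod8$, respectively.

The $i$th cut holds strictly on $Y_0$ outside the slab $t_{i-1}<t<t_{i+1}$. So the bottom, the top and the facets created by the cuts are pairwise disjoint. Every edge of $Y$ therefore lies in a trapezoid of $Y_0$, and the map $(x,t)\mapsto x/\varphi(t)$ sends it into a single edge of $P$.

Consider a path from the bottom to the top. It first reaches each level $t_{8j}$ at a vertex, since each edge lies in one slab $t_i\le t\le t_{i+1}$. These vertices delimit $J$ consecutive subpaths.

The image of each subpath is a connected subset of the boundary of $P$. By (11), it contains a point with $x_1<\eta$ and a point with $x_1>-\eta$. Hence it contains a point with $|x_1|<\eta$. By the choice of $\eta$, this point lies on an edge incident with a marked vertex on the line $x_1=0$. Likewise, the image meets an edge incident with a marked vertex on the line $x_2=0$.

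Each image therefore covers at least $\nu-2$ edges of $P$. So the path has length at least $J(\nu-2)=J^{(k+3)/2}$. Remark 2.1 completes the proof. □

**COROLLARY 5.1.** *Fix $2\le p\le d$. If $p\le3$ or $d-p\le1$, then $\Delta(n,d,p)=\Theta(n^s)$. In particular, $\Delta(n,4,3)=\Theta(n^2)$.*

*Proof.* In these cases the exponent in (3), for $p=2$, or in Theorem 5.1, for $p\ge3$, equals $s$. Theorem 3.1 gives the upper bound. □

**REMARK 5.1.** Theorem 4.3 determines the order of $H$ for all fixed $2\le p\le d$, but we have not determined the order of $\Delta$ in every case. The first case left open is $(d,p)=(6,4)$, where $\Delta$ lies between $\Omega(n^2)$ and $O(n^3)$.

## 6. Example

We carry out the construction of Theorem 4.1 with $J=1$ for the bowl

$$\Omega=[-2,2],\qquad F(x)=\max\{|x|,\,3|x|-2\}.$$

Its inner nodes are $-1,0,1$. Take the runs $(-1,0,1)$ and $(1,0,-1)$, with

$$g_1=3-5x-F,\qquad g_2=3+5x-F.$$

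Let $a=-1$ and $a'=0$, and let the exit be $(-1,-2)$. The requirements of Step 1 are met by $M=2$, $\varepsilon=1/8$, $t_0=60$ and

$$G_1=F-2x+30,\qquad G_2=F+2x,\qquad G_3=F+x/2-7.$$

The decision set consists of the points $(x,r,t,u)\in\Re^4$ that satisfy the thirteen inequalities

$$\begin{gathered}
-2\le x\le2,\qquad r\ge\pm x,\qquad r\ge\pm3x-2,\qquad t\le60,\qquad u\le416x+2778,\\
u\ge r-t,\qquad u\ge18(r-t)-34x+510,\qquad u\ge324(r-t)+578x+510,\\
u\ge36-12x-2t,\qquad u\ge618+182x-36t.
\end{gathered}$$

The last two inequalities create the lenses. The outcome is $y=(x,t,u)$, so $n=13$, $d=4$ and $p=3$. The forced path for the objective $t$ is as follows.

| $i$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $x$ | −1 | 0 | 1/2 | 1 | 1 | 0 | −1/2 | −1 | −1 | 0 |
| $t$ | 47 | 36 | 59/2 | 29 | 17 | 6 | −1/2 | −1 | −13/2 | −7 |
| $u$ | −46 | −36 | −29 | −28 | 188 | 402 | 545 | 580 | 2362 | 2778 |

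Consider the neighborhood procedure of [3] at $y^1=(0,36,-36)$. The decision vertex above $y^1$ has $r=0$ and is nondegenerate. Its four edges have the outcome directions

$$(-1,11,-10),\qquad(1,-13,14),\qquad(0,1,-1),\qquad(0,-1,2).$$

The fourth edge lowers $t$ while keeping $x$ fixed, so in the decision set it bypasses the rest of the run. Its outcome direction is the average of the first two, and the frame computation in Step 3 of that procedure discards it. Of the three directions that remain, only the second lowers $t$, and it leads to $y^2$.

## References

1. Amenta, N. and Ziegler, G.M. (1999), Deformed products and maximal shadows of polytopes, *Contemporary Mathematics* 223: 57–90.
2. Bach, E., Disser, Y., Huiberts, S. and Mosis, N. (2025), An unconditional lower bound for the active-set method in almost-linear programming, arXiv:2507.16648. Preliminary version in *Proceedings of SODA 2026*.
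3. Benson, H.P. and Sun, E. (2000), Pivoting in an outcome polyhedron, *Journal of Global Optimization* 16: 301–323.
4. Black, A.E. (2026), Monotone diameters of lattice polytopes, arXiv:2609.08647.
5. Dauer, J.P. and Liu, Y.H. (1990), Solving multiple objective linear programs in objective space, *European Journal of Operational Research* 46: 350–357.
6. Deza, A. and Pournin, L. (2018), Diameter, decomposability, and Minkowski sums of polytopes, arXiv:1806.07643.
7. Kaibel, V. and Kukharenko, K. (2023), Polytope extensions with linear diameters, arXiv:2307.05246.
8. Kalai, G. (1992), Upper bounds for the diameter and height of graphs of convex polyhedra, *Discrete and Computational Geometry* 8: 363–372.
9. Kalai, G. (1992), A subexponential randomized simplex algorithm, in *Proceedings of the 24th ACM Symposium on Theory of Computing*, pp. 475–482.
10. Kalai, G. and Kleitman, D.J. (1992), A quasi-polynomial bound for the diameter of graphs of polyhedra, *Bulletin of the American Mathematical Society* 26: 315–316.
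11. Klee, V. and Minty, G.J. (1972), How good is the simplex algorithm?, in O. Shisha (ed.), *Inequalities III*, Academic Press, New York, pp. 159–175.
12. Larman, D.G. (1970), Paths on polytopes, *Proceedings of the London Mathematical Society* (3) 20: 161–178.
13. McMullen, P. (1970), The maximum numbers of faces of a convex polytope, *Mathematika* 17: 179–184.
14. Murty, K.G. (1980), Computational complexity of parametric linear programming, *Mathematical Programming* 19: 213–219.
15. Todd, M.J. (1980), The monotonic bounded Hirsch conjecture is false for dimension at least 4, *Mathematics of Operations Research* 5: 599–601.
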